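# A SHORT PROOF OF THE FLIP PROBABILITY THEOREM FOR GAUSSIAN RANDOM PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durrant and Kabán found the probability that the angle between two non-zero vectors is obtuse after a Gaussian random projection into $\mathbb{R}^k$. They expressed it as a beta integral, showed that it equals the relative area of a spherical cap in $\mathbb{R}^{k+1}$, and proved that it is non-increasing in $k$ when the original angle is at most $\pi/2$. We prove all three statements from a single identity. Starting from a known representation of the projected dot product, which we rederive, we exhibit a standard Gaussian vector in $\mathbb{R}^{k+1}$ that points into the cap exactly when the projected angle is obtuse. The beta integral then follows by one substitution, and the monotonicity by an inclusion of events. No $\chi^2$, $F$ or $t$ density is needed.

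*Mathematics Subject Classification.* Primary 60D05; Secondary 15B52.
*Key words and phrases.* Random projection, flip probability, spherical cap, coupling.

## 1. Statement of Theorem and Proof

**Theorem 1** (Flip Probability; Durrant and Kabán [3]). *Let $1\leqslant k<d$, and let $\mathbf n,\mathbf m\in\mathbb{R}^d$ be non-zero vectors at angle $\theta\in[0,\pi]$. Let $R$ be a $k\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, and let $\theta_R$ be the angle between $R\mathbf n$ and $R\mathbf m$.*

(1) *The probability $\Pr[\theta_R>\pi/2]=\Pr[(R\mathbf n)^TR\mathbf m<0]$ is the fraction of the unit sphere $S^k\subset\mathbb{R}^{k+1}$ covered by a cap subtending an angle $2\theta$, namely*

$$f_k(\theta)=\frac{\int_0^\theta\sin^{k-1}\phi\,d\phi}{\int_0^\pi\sin^{k-1}\phi\,d\phi}.\tag{1.1}$$

*In particular, it does not depend on $d$, it equals $\theta/\pi$ when $k=1$, and for fixed $k$ it is of order $\theta^k$ on $[0,\pi/2]$.*

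(2) *With $\psi=(1-\cos\theta)/(1+\cos\theta)$, read as $\infty$ when $\theta=\pi$,*

$$f_k(\theta)=\frac{\Gamma(k)}{\Gamma(k/2)^2}\int_0^\psi\frac{z^{(k-2)/2}}{(1+z)^k}\,dz.\tag{1.2}$$

(3) *For every $k\geqslant1$, we have $f_k(\theta)\geqslant f_{k+1}(\theta)$ if $\theta\in[0,\pi/2]$. The inequality is reversed if $\theta\in[\pi/2,\pi]$.*

### 1.1. Outline of proof and preliminaries

This is Theorem 1 of [3], together with the extension to obtuse $\theta$ noted there. We have exchanged the first two parts, because our argument reaches the cap first. The case $k=1$ is due to Goemans and Williamson [5, Lemma 3.2].

The projected dot product depends on only $k+1$ independent Gaussian numbers: the $k$ coordinates of $R\mathbf n$, and one more. This representation was used by Tadić, Becker and Neville [9, Theorem A.6] to write the flip probability as a tail of Student's distribution. We instead take the $k+1$ numbers as the coordinates of one point, and find that a flip occurs exactly when its direction lies in the cap. Section 2 compares the argument with the earlier ones.

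We use three elementary facts.

**(a)** The law of a standard Gaussian vector is invariant under orthogonal maps. Hence its components along fixed orthonormal vectors are independent $\mathcal N(0,1)$ variables, and its direction is uniform on the sphere.

**(b)** The points of $S^k$ at angle $\phi$ from a pole form a $(k-1)$-sphere of radius $\sin\phi$. Hence the cap of points within angle $\theta$ of the pole has area proportional to $\int_0^\theta\sin^{k-1}\phi\,d\phi$.

**(c)** Euler's beta integral [1, 6.2.1–6.2.2]: for $a,b>0$,

$$\int_0^\infty \frac{z^{a-1}}{(1+z)^{a+b}}\,dz=\frac{\Gamma(a)\Gamma(b)}{\Gamma(a+b)}.$$

Multiplying $\mathbf n$, $\mathbf m$ or $R$ by a positive constant changes no angle. We therefore take $\mathbf n,\mathbf m$ to be unit vectors and the entries of $R$ to be $\mathcal N(0,1)$. By (a), each of $R\mathbf n$ and $R\mathbf m$ is then standard Gaussian, and we discard the null event on which either vanishes.

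### 1.2. Proof of Theorem 1

*Proof of part 1.* Write $\mathbf m=\mathbf n\cos\theta-\mathbf e\sin\theta$, where $\mathbf e$ is a unit vector orthogonal to $\mathbf n$, and put

$$X=R\mathbf n,\qquad Y=R\mathbf e,\qquad Z=\frac{X^TY}{\|X\|}.$$

By (a), applied to the rows of $R$, the vectors $X$ and $Y$ are independent and standard Gaussian in $\mathbb{R}^k$. Given $X$, the variable $Z$ is the component of $Y$ along a fixed unit vector, so it is $\mathcal N(0,1)$ whatever the value of $X$. Thus $G=(Z,X)$ is standard Gaussian in $\mathbb{R}^{k+1}$.

Let $\Phi\in(0,\pi)$ be the angle between $G$ and the pole $(1,0,\dots,0)$, so that $Z=\|G\|\cos\Phi$ and $\|X\|=\|G\|\sin\Phi$. Then

$$(R\mathbf n)^TR\mathbf m=\|X\|\bigl(\|X\|\cos\theta-Z\sin\theta\bigr)=\|X\|\,\|G\|\sin(\Phi-\theta).\tag{1.3}$$

Since $|\Phi-\theta|<\pi$, this is negative exactly when $\Phi<\theta$, that is, when $G/\|G\|$ lies within angle $\theta$ of the pole. The point $G/\|G\|$ is uniform on $S^k$, so (b) gives (1.1).

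Setting $k=1$ gives $\theta/\pi$. On $[0,\pi/2]$, the bounds $2\phi/\pi\leqslant\sin\phi\leqslant\phi$ place the numerator of (1.1) between $(2/\pi)^{k-1}\theta^k/k$ and $\theta^k/k$, which gives the order $\theta^k$. □

*Proof of part 2.* Put $z=\tan^2(\phi/2)=(1-\cos\phi)/(1+\cos\phi)$. Then $\sin\phi=2\sqrt z/(1+z)$ and $dz=\sqrt z\,(1+z)\,d\phi$, so

$$\sin^{k-1}\phi\,d\phi=2^{k-1}\frac{z^{(k-2)/2}}{(1+z)^k}\,dz.$$

Substitute this in both integrals of (1.1) and cancel $2^{k-1}$. The numerator becomes the integral in (1.2). The denominator becomes the same integral over $(0,\infty)$, which is $\Gamma(k/2)^2/\Gamma(k)$ by (c). □

*Proof of part 3.* Let $Z,X_1,X_2,\dots$ be a single sequence of independent $\mathcal N(0,1)$ variables. For each $k$, part 1 (with any $d>k$) and the middle expression in (1.3) give

$$f_k(\theta)=\Pr\Bigl[\,Z\sin\theta>\sqrt{X_1^2+\dots+X_k^2}\;\cos\theta\,\Bigr].$$

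The square root is non-decreasing in $k$. So these events shrink as $k$ grows if $\cos\theta\geqslant0$, and expand if $\cos\theta\leqslant0$. ■

### 1.3. Geometric Interpretation

In [3] the cap is recognised after the probability has been computed, by comparing two formulae. Identity (1.3) shows that the cap describes the flip event itself.

Hold $R$, $\mathbf n$ and $\mathbf e$ fixed, and let $\theta$ run from $0$ to $\pi$, so that $\mathbf m$ turns from $\mathbf n$ to $-\mathbf n$. The vector $G$ does not move. The projected dot product changes sign exactly once, at $\theta=\Phi$, and this critical angle is the polar angle of a uniform point on $S^k$.

The construction also explains why a projection into $k$ dimensions leads to a sphere in $k+1$ dimensions. The image of $\mathbf n$ supplies $k$ coordinates. The image of $\mathbf e$ supplies just one, because the dot product depends only on its component along $R\mathbf n$.

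## 2. Discussion

The original proof [3] computes a covariance matrix, whitens, diagonalises a quadratic form, and then quotes the density of the $F$ distribution to obtain (1.2). It passes to (1.1) using a substitution and the duplication formula for $\Gamma$. Monotonicity takes a separate argument, which differentiates a quotient of integrals.

Kabán and Durrant later gave a simplified proof of the beta integral formula [8, Lemma 1.1 and Section 4.1]. The linear algebra can be avoided by polarisation, the usual device for projected dot products (see e.g. [7]). For unit vectors, a flip means that $\|R(\mathbf n+\mathbf m)\|<\|R(\mathbf n-\mathbf m)\|$, and these two lengths are independent. If only the beta integral is wanted and the $F$ density is taken as known, that route is about as short as ours. However, the integral then comes from the quoted density, and the cap formula and the monotonicity remain to be proved.

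The closest earlier argument is that of Tadić, Becker and Neville [9, Theorems 3.1 and A.6, Proposition A.2]. By a rotation argument they obtain, in distribution, the first equality in (1.3). They deduce that for acute $\theta$ the flip probability is $\Pr[T_k>\sqrt k\cot\theta]$, where $T_k$ has Student's distribution with $k$ degrees of freedom. Our first step is their representation, derived by conditioning in the manner of Bartlett's decomposition [2]. The saving comes from keeping the vector $(Z,X)$ in place of the ratio $T_k$. Its rotational symmetry gives the cap without any sampling density, and appending a coordinate to it gives the monotonicity without any calculation.

The link between caps and Gaussian vectors is also classical. Reading Student's ratio as a multiple of the cotangent of a polar angle goes back to Fisher (see [4]), and measuring a cap by the Gaussian measure of its cone is a standard technique (see e.g. [6, Section 1.2]). What this note contributes is the combination of these ideas in (1.3), which reduces the whole of Theorem 1 to facts (a)–(c), one substitution and one inclusion of events.
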